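\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}

\title{Stable Multi-Apartment Rent Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-free rent divisions always exist in one apartment. With several apartments, Procaccia, Schiffer and Zhang showed that universal envy-freeness can be unattainable, and that the core can be empty if players may split into households. We prove an existence theorem for a whole housing market, in which every apartment has its own fixed rent and landlords may rank applicants. Utilities need only be continuous, decreasing in price, and such that money can offset differences between rooms of one apartment. There is always a solution in which nobody envies a roommate, nobody prefers a room in a building that has a vacancy or a lower-ranked tenant, and each building of identical apartments has at most one partly filled apartment (none, if there are as many players as rooms). This contains both the existence of envy-free rent divisions and the existence of stable matchings. Some lottery over these solutions is also envy-free ex ante among equally ranked players. With unlimited copies of apartments of sizes $s_1,\dots,s_m$, universal envy-freeness and the core are attained after setting aside at most $\sum_j(s_j-1)$ players, and this bound is tight. For quasi-linear utilities, where rent division and stable matching are each solvable in polynomial time, finding a solution is PPAD-complete, even with one common ranking and at most two rooms per apartment.
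\end{abstract}

\section{Introduction}

In the rent division problem, the tenants of an apartment must decide who takes each room and how much of the rent each room carries. The central result is that they can always do so without \emph{envy}: there are prices that add up to the rent and at which every tenant receives a favorite room \citep{Sven83,ADG91,Su99}. For quasi-linear utilities such prices can be computed efficiently \citep{Ara95}, and they have been widely used in practice \citep{GMPZ17}.

\citet{PSZ24} asked what survives when there are several apartments. The direct analogue of envy-freeness, which they call \emph{universal envy-freeness}, divides the rent of every apartment among its rooms and gives each player a favorite among all of these rooms. They showed that it may be unattainable, and developed a weaker notion for a group that is committed to staying together. They also considered letting the players split into households that each pay their own rent, and asked whether a stable outcome then exists. Their answer was negative, both when apartments are scarce and when every apartment has unlimited copies.

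Yet splitting into households is the usual state of affairs. A university fills suites by seniority, landlords rank applicants, and a large group of friends signs several leases. Each time there is a matching problem across apartments and a rent division problem inside each of them. The two cannot simply be solved one after the other, because the tenants of an apartment determine its prices, and its prices determine who wants to be a tenant.

\begin{example}\label{ex:main}
There is an apartment with rooms $a,b$ and rent $1000$, and there are two studios with rent $500$ each. Two seniors have priority over two juniors. Utility is value minus price, and the values are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $a$ & $b$ & studio\\ \hline
each senior & 600 & 400 & 600\\
each junior & 800 & 1000 & 500
\end{tabular}
\end{center}
\end{example}

If the seniors share the apartment, envy-freeness forces the prices $(600,400)$, and they would rather take the studios. If the juniors share it, the prices are $(400,600)$, and the seniors want room $a$ back. The only way out is to put a senior in $a$ and a junior in $b$, and to pick the prices $(500,500)$ from their interval of envy-free prices. At a higher price the senior in $a$ leaves, and at a lower price the other senior wants in. In a large market many such conditions interlock, and it is not clear that they can all be met.

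\subsection{Our Contributions}

We consider markets made up of buildings, each containing one or more identical apartments. A solution is \emph{stable envy-free} if nobody prefers another room in her own building, in a building with a vacancy, or in a building that houses someone of lower priority. Each building may have at most one partly filled apartment. When there are as many players as rooms, every apartment is full and collects exactly its rent.

Our main result (Theorem~\ref{thm:main}) is that a stable envy-free solution always exists. It holds for all apartment sizes, rents and priorities, under the classical assumptions on utilities stated in Section~\ref{sec:model}; quasi-linearity is not needed. With one apartment it is the existence theorem for envy-free rent division, and with only studios it is the existence theorem of \citet{GS62}. Moreover, there is a lottery over such solutions, with one fixed price list, in which no player envies an equally ranked player ex ante. If rooms and players are equal in number and all buildings use the same priorities, the outcomes can also be made Pareto optimal, at the cost of an arbitrarily small error in comparisons between buildings (Theorem~\ref{thm:pareto}).

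The theorem measures exactly how far the negative results of \citet{PSZ24} reach. With unlimited copies of apartments of sizes $s_1,\dots,s_m$, all but $\sum_j(s_j-1)$ players can be housed in a universal envy-free core allocation, however many players there are, and the bound is tight (Theorem~\ref{thm:core}). In particular, given $m$ apartments with $s$ rooms each, any $m(s-1)+1$ people include $s$ who have a universal envy-free solution. By contrast, a fixed group gains little from viewing many apartments. With i.i.d.\ continuous values in $[0,1]$ and equal rents, the probability that $n$ given players have such a solution is $e^{-n+O(\log n)}$ for all large $m$ (Theorem~\ref{thm:random}).

Finally, we determine the complexity of the problem for quasi-linear utilities. A stable envy-free solution can be found in polynomial time if there are no shared apartments, or if there are no priorities. With both, the problem is PPAD-complete (Theorem~\ref{thm:ppad}). It stays hard with a single strict priority order, at most two rooms per apartment, bounded values and a constant additive error. Unless PPAD is tractable, then, no polynomial-time variant of deferred acceptance or serial dictatorship can replace our fixed point argument.

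\subsection{Related Work}

The closest work is that of \citet{PSZ24}, from which we take universal envy-freeness and the model with households of different sizes. Other extensions of rent division allow shared rooms under a single lease \citep{AS14}, an extra applicant \citep{MS19}, one room per player in each of several houses \citep{NSZ20}, or preferences over roommates \citep{HKM24}; see also \citet{Seg22}. These papers do not ration places among households that have separate leases. The technique of balancing fractional demand by a fixed point and then extracting a matching goes back to \citet{Gale84}, and is used by \citet{AS14}.

We also borrow from matching without money. We describe stability by cutoffs, as \citet{AL16} do. We break ties with a continuous lottery number, which yields the probabilistic serial rule when there are only studios and no priorities \citep{BM01,CK10}. Lotteries that respect priorities are studied by \citet{KU15} and \citet{HMPY18}, and the combination of ex-ante and ex-post fairness by \citet{AFSV24}. Markets with rigid prices and rationing go back to \citet{Dreze75}; \citet{TY08} and \citet{AS14b} treat indivisible houses. There each price is confined to its own interval. A lease instead fixes a \emph{sum} of prices, so making one room dearer makes another cheaper. Our hardness proof exploits this coupling.

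It is known from the theory of clubs that large economies can be stabilized by ignoring a bounded number of players \citep{KW82,EGSZ01}. Theorem~\ref{thm:core} is a result of this kind, and its contribution is the exact number for rent division.

\section{Model}\label{sec:model}

A \emph{market} has players $[n]$ and buildings $[m]$. Building $j$ contains $k_j\in\{1,2,\dots\}\cup\{\infty\}$ identical apartments, each with rent $R_j$ and a set $F_j$ of $s_j\ge1$ rooms. Thus each $r\in F_j$ exists in $k_j$ copies, and a market of distinct apartments has $k_j=1$ for all $j$. The sets $F_j$ are disjoint, $F$ is their union, and $j(r)$ is the building of room $r$. An apartment with one room is a \emph{studio}. We assume $n\le\sum_jk_js_j$, and call the market \emph{balanced} if equality holds. The assumption loses no generality, since the option of staying out of the market can be represented by a building with infinitely many studios.

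Player $i$ has utility $U_i(r,p)$ for room $r$ at price $p\in\mathbb R$. Throughout, $U_i(r,\cdot)$ is continuous and strictly decreasing, and there is an $L>0$ such that
\begin{equation}\label{eq:comp}
U_i(r,\,R_j/s_j+L)<U_i(r',\,R_j/s_j)\qquad\text{for all } i,\ j \text{ and } r,r'\in F_j .
\end{equation}
That is, a large enough price difference outweighs any difference between rooms of one apartment. \emph{Quasi-linear} utilities $U_i(r,p)=V_i(r)-p$ satisfy these assumptions. We do not normalize the values $V_i$.

Building $j$ gives player $i$ a \emph{priority} $\pi_j(i)\in\{0,\dots,n-1\}$. Larger is better, and ties are allowed. Priorities are \emph{common} if $\pi_j$ does not depend on $j$. A market with \emph{no priorities} has $\pi_j(i)=0$ for all $i,j$.

A \emph{price list} is a map $P:F\to\mathbb R$ with $\sum_{r\in F_j}P(r)=R_j$ for every $j$. We write $U_i(r,P)$ for $U_i(r,P(r))$. An \emph{assignment} is a map $A:[n]\to F$ with $|A^{-1}(r)|\le k_{j(r)}$ for all $r$. Building $j$ is \emph{full} if $|A^{-1}(r)|=k_j$ for all $r\in F_j$. The assignment is \emph{compact} if, within each building, the numbers $|A^{-1}(r)|$ differ by at most one. The tenants of a building can then be arranged into full apartments, each of which collects exactly its rent, and at most one partly filled apartment. A \emph{solution} is a pair $(A,P)$ of a compact assignment and a price list. In a balanced market every building is full under every assignment.

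\section{Universal Envy-Freeness in a Fixed Group}

\begin{definition}
A set of players has a \textbf{universal envy-free (UEF)} allocation if it can be partitioned into full apartments so that, for some price list $P$, the room of each member $i$ maximizes $U_i(r,P)$ over all $r\in F$.
\end{definition}

If $k_j=1$ and $s_j=n$ for all $j$, and the set is $[n]$, this is the notion of \citet{PSZ24}. They studied it for quasi-linear utilities with equal rents and with all values $V_i(r)$ drawn independently from a continuous distribution $\mathcal D$ on $[0,1]$. Let $E_m$ be the event that the $n$ players have a UEF allocation when there are $m$ apartments. They proved that $\Pr(E_m)\ge n!/n^n$, and that $\Pr(E_m)$ is bounded away from $1$ for large $m$. We show that the truth is close to their lower bound.

\begin{thm}\label{thm:random}
For every $n\ge2$ and every atomless distribution $\mathcal D$ on $[0,1]$,
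\[
\limsup_{m\to\infty}\Pr(E_m)\le 200\,n\cdot\frac{n!}{n^n}=e^{-n+O(\log n)} .
\]
\end{thm}

The proof is in Appendix~\ref{app:random}. A large group that insists on staying together should therefore not expect universal envy-freeness from a long list of apartments. From now on we let households form as part of the solution.

\section{Stable Envy-Freeness}

\subsection{Definition and Motivation}

When rents are fixed and a good apartment is scarce, some envy between apartments is inevitable. As in matching theory, we accept a player's envy for another building only if that building is full of people who have at least as much right to it.

\begin{definition}
Player $i$ has a \textbf{claim} to building $j$ under $A$ if she lives in $j$, or $j$ is not full, or some tenant $i'$ of $j$ has $\pi_j(i')<\pi_j(i)$. A solution $(A,P)$ is \textbf{stable envy-free (SEF)} if
\[
U_i(A(i),P)\ge U_i(r,P)\qquad\text{whenever $i$ has a claim to $j(r)$.}
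\]
It is \textbf{$\varepsilon$-SEF} if these inequalities hold up to an additive $\varepsilon$.
\end{definition}

A claim covers every room of the building, not just the room of the lower-ranked tenant. Among players of equal priority, however, stability does not say who should get a scarce apartment. For that we use a lottery.

\begin{definition}
A lottery over solutions $(A,P)$ with a common price list is \textbf{ex-ante envy-free} if $U_i(A(i),P)$ first-order stochastically dominates $U_i(A(i'),P)$ whenever $\pi_j(i)\ge\pi_j(i')$ for all $j$. It is ex-ante envy-free \textbf{up to $\varepsilon$} if the same holds with $U_i(A(i),P)+\varepsilon$ in place of $U_i(A(i),P)$.
\end{definition}

With no priorities, this condition applies to every pair of players.

\subsection{Properties of Stable Envy-Freeness}

The first property is immediate from the definition.

\begin{property}[Special cases]
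In a balanced market with one apartment, the SEF solutions are the envy-free rent divisions. In a market of studios, the price list is fixed and the SEF solutions are the stable matchings of players to buildings (weakly stable, if there are ties).
\end{property}

Although the definition refers only to the listed prices, it also guards against groups that would divide a rent in their own way.

\begin{property}[Group stability]\label{prop:group}
Let $(A,P)$ be SEF. No set of players can fill some apartments, each player taking a room in a building to which she has a claim, and divide the rent of each apartment so that all of them are weakly better off and one is strictly better off. With quasi-linear utilities they cannot increase their total utility either.
\end{property}

\begin{proof}
A player who takes room $r$ and is weakly better off pays at most $P(r)$, and she pays less if she is strictly better off. Her apartment would then collect less than its rent. For the last statement, add the inequalities $U_i(A(i),P)\ge V_i(r)-P(r)$ over the players and their new rooms.
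\end{proof}

\subsection{Existence of Stable Envy-Freeness}

\begin{thm}\label{thm:main}
Every market has a price list $P$ and an ex-ante envy-free lottery over solutions $(A,P)$, all of which are stable envy-free.
\end{thm}

The proof uses two instruments. A \emph{cutoff} for each building controls how many players choose it, and its $s_j-1$ free prices spread those players evenly over its rooms. Cutoffs apply to buildings rather than to rooms, so a player who is admitted may choose any room, and no envy arises among roommates. Since demand is even, rounding leaves at most one apartment per building incomplete.

For cutoffs $c\in\mathbb R^m$ and a lottery number $t\in(0,1]$, define the set of buildings that admit player $i$ by
\[
S_i(t,c)=\{j:\pi_j(i)+t>c_j\}.
\]
A building with $c_j=0$ admits everybody, and one with $c_j\ge n$ admits nobody. For $S\subseteq[m]$ let $F_S=\bigcup_{j\in S}F_j$. Given $\varepsilon\ge0$, the \emph{score} of room $r$ for player $i$ is
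\[
U_i(r,P)-\varepsilon\,c_{j(r)}/n .
\]
Theorem~\ref{thm:main} needs only $\varepsilon=0$. We use $\varepsilon>0$ in Section~\ref{sec:pareto}.

\begin{lemma}\label{lem:fixed}
For every $\varepsilon\ge0$ there are a price list $P$, cutoffs $c\in[0,n]^m$ and a lottery over compact assignments $A$ with the following properties.
\begin{enumerate}
\item[(i)] Every building with $c_j>0$ is always full.
\item[(ii)] For every $i$, the room $A(i)$ is distributed as follows. Draw $t$ uniformly from $(0,1]$, and then draw a room from some distribution over the rooms of highest score in $F_{S_i(t,c)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each infinite $k_j$ by $n+1$. Such a building still cannot be full, so nothing changes. Let
\[
K_j=\Big\{P_j\in\mathbb R^{F_j}:\ \sum_{r\in F_j}P_j(r)=R_j,\ \ P_j(r)\le R_j/s_j+L\text{ for all }r\Big\},
\]
which is nonempty, compact and convex. Let $w_{iS}(c)$ be the length of the set of $t\in(0,1]$ with $S_i(t,c)=S$. This set is cut out of $(0,1]$ by the inequalities $t>c_j-\pi_j(i)$ for $j\in S$ and $t\le c_j-\pi_j(i)$ for $j\notin S$. Hence $w_{iS}$ is continuous.

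A \emph{state} $(P,c,y)$ consists of $P\in\prod_jK_j$, $c\in[0,n]^m$, and a probability distribution $y_{iS}$ on $F_S$ for every player $i$ and nonempty $S\subseteq[m]$. It determines a fractional assignment and demands
\begin{equation}\label{eq:demand}
x_{ir}=\sum_{S\ne\emptyset}w_{iS}(c)\,y_{iS}(r),\qquad d_r=\sum_ix_{ir}.
\end{equation}
Map the state to the set of all states $(P',c',y')$ such that
\begin{itemize}
\item $y'_{iS}$ maximizes the expected score of player $i$, computed at $(P,c)$;
\item $P'_j$ maximizes $\sum_{r\in F_j}d_rP'_j(r)$ over $K_j$;
\item $c'_j$ maximizes $c'_j\cdot\big(\sum_{r\in F_j}d_r-k_js_j\big)$ over $[0,n]$.
\end{itemize}
Each objective is linear in the primed variable and continuous in the state. The correspondence therefore has a closed graph and nonempty convex values, and Kakutani's theorem gives a fixed point $(P,c,y)$. We establish three facts about it.

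\emph{All rooms of a building have the same demand.} Suppose $d_r>d_{r'}$ with $r,r'\in F_j$. Then $P(r)=R_j/s_j+L$, since otherwise shifting rent from $r'$ to $r$ would raise the objective within $K_j$. Some room of $F_j$ costs at most $R_j/s_j$. By \eqref{eq:comp} that room has a strictly higher score than $r$ for every player, and it belongs to every $F_S$ that contains $r$. So $d_r=0$, a contradiction. Write $\bar d_j$ for the common demand in building $j$.

\emph{We have $\bar d_j\le k_j$, with equality if $c_j>0$.} If $\bar d_j>k_j$, then $c_j=n$, so nobody is admitted and $\bar d_j=0$, a contradiction. If $\bar d_j<k_j$, then $c_j=0$.

\emph{Every row of $x$ sums to one.} Otherwise $w_{i\emptyset}(c)>0$ for some $i$, and $\sum_rd_r<n$. But then every cutoff is positive, which gives $\sum_rd_r=\sum_jk_js_j\ge n$.

It follows that $x$ lies in the polytope of nonnegative matrices $x'$ that vanish wherever $x$ does and satisfy
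\begin{equation}\label{eq:flow}
\sum_rx'_{ir}=1\quad\text{for all }i,\qquad
\lfloor\bar d_{j(r)}\rfloor\le\sum_ix'_{ir}\le\lceil\bar d_{j(r)}\rceil\quad\text{for all }r .
\end{equation}
The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular and the vertices of the polytope are integral. Write $x$ as a convex combination of vertices. Each vertex is a compact assignment in which every building with $\bar d_j=k_j$ is full, which gives (i). The marginal distribution of $A(i)$ is row $i$ of $x$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that, for any $\varepsilon\ge0$, the lottery of Lemma~\ref{lem:fixed} is ex-ante envy-free up to $\varepsilon$ and that its solutions are $\varepsilon$-SEF. The theorem is the case $\varepsilon=0$. Note that utility minus score always lies in $[0,\varepsilon]$.

Fix $A$ in the support. By (ii), each player $i$ has a number $t_i\in(0,1]$ such that $A(i)$ has the highest score in $F_{S_i(t_i,c)}$. It suffices to show that $S_i(t_i,c)$ contains every building $j$ to which she has a claim. It contains her own building. If $j$ is not full, then $c_j=0$ by (i), so it contains $j$. If $j$ has a tenant $i'$ with $\pi_j(i')<\pi_j(i)$, then
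\[
\pi_j(i)+t_i>\pi_j(i')+1\ge\pi_j(i')+t_{i'}>c_j,
\]
so again it contains $j$.

Now suppose that $\pi_j(i)\ge\pi_j(i')$ for all $j$. Then $S_i(t,c)\supseteq S_{i'}(t,c)$ for every $t$. Run the experiment in (ii) for both players with the same $t$. For player $i$, her own room always scores at least as high as the room drawn for $i'$. This coupling proves the required dominance.
\end{proof}

\subsection{Universal Envy-Freeness and the Core}

With unlimited supply no building is full, so everyone has a claim everywhere. This is the setting in which \citet{PSZ24} showed that the core can be empty. Consider an allocation of a set of players to full apartments, each of which collects its own rent. It is in the \emph{core} of that set if no subset can fill apartments by itself and pay their rents so that all its members are weakly better off and one is strictly better off.

\begin{thm}\label{thm:core}
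Let $k_j=\infty$ for all $j$, and let $\Delta=\sum_j(s_j-1)$.
\begin{enumerate}
\item[(a)] After at most $\Delta$ suitably chosen players are set aside, the rest have a UEF allocation that is in their core.
\item[(b)] For all sizes $s_1,\dots,s_m$, there is a quasi-linear market in which at least $\Delta$ players must be set aside before the rest have a UEF allocation. If some $s_j=1$, there is also one in which at least $\Delta$ must be set aside before the core is nonempty.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), take an SEF solution and set aside the tenants of partly filled apartments. Building $j$ has at most $s_j-1$ of them. The remaining allocation is UEF, and it is in the core by Property~\ref{prop:group}. For quasi-linear utilities, that property also places it in the transferable-utility core used by \citet{PSZ24}.

For (b), let all rents be zero. Give building $j$ a number of \emph{fans} congruent to $-1$ modulo $s_j$, who value its rooms at $1$ and all other rooms at $0$. Under any price list some room of each building costs at most $0$, so a favorite room yields utility at least $1$. The total utility of a full apartment is the number of its building's fans who live in it. Hence every apartment in a UEF allocation contains only its own fans, and at least $s_j-1$ fans of each building $j$ are left out.

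For the core, let $s_1=1$ and $M=\max_js_j$. Give each $j\ne1$ exactly $2s_j-1$ fans, who value its rooms at $M+1$, the studios of building $1$ at $M$, and all else at $0$. In a core allocation every player has utility at least $M$, because she could take a studio. An apartment of $j\ne1$ that houses a non-fan has total utility at most $(s_j-1)(M+1)<s_jM$, so there is no such apartment. Suppose that more than $s_j$ fans of $j$ remain. They cannot fill two apartments of $j$, so one of them lives in building $1$, and their average utility is below $M+1$. The $s_j$ worst off among them can then all gain by sharing an apartment of $j$. So at least $s_j-1$ fans of each $j$ were set aside.
\end{proof}

In the original model, where a single apartment is rented, this gives the exact number of candidates needed to guarantee a household without universal envy.

\begin{cor}
Given $m$ apartments with $s$ rooms each, any $m(s-1)+1$ players include $s$ players who have a UEF allocation. For $m(s-1)$ players this can fail, even with quasi-linear utilities.
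\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:core}(a) to unlimited copies of the apartments. Since $\Delta=m(s-1)$, some apartment is full, and its tenants are the required players. For the converse, use $s-1$ fans of each apartment in the first construction of part (b).
\end{proof}

\subsection{Pareto Optimality}\label{sec:pareto}

Apartment-specific priorities conflict with efficiency already in markets of studios. We therefore consider balanced markets with common priorities. These include a group of equals who have signed several leases. A solution is \emph{Pareto optimal} if no reassignment of the players, with any division of each apartment's rent among its new tenants, makes everyone weakly better off and someone strictly better off.

\begin{thm}\label{thm:pareto}
Consider a balanced market with common priorities.
\begin{enumerate}
\item[(a)] The lottery in Theorem~\ref{thm:main} can be chosen so that, in each of its solutions, no set of households can reassign their rooms and redivide their rents to make all their members strictly better off.
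\item[(b)] For every $\varepsilon>0$ there is a lottery, ex-ante envy-free up to $\varepsilon$, whose solutions are all Pareto optimal, $\varepsilon$-SEF, and exactly envy-free within each building.
\end{enumerate}
Part (b) can fail for $\varepsilon=0$.
\end{thm}

\begin{proof}
Use the lottery of Lemma~\ref{lem:fixed} and fix $A$ in its support. With common priorities, a lottery number that admits a player to one building also admits her to every building with a weakly lower cutoff. Comparing scores gives
\begin{equation}\label{eq:down}
U_i(A(i),P)\ge U_i(r,P)\qquad\text{whenever } c_{j(r)}\le c_{j(A(i))} .
\end{equation}
The inequality is strict if $\varepsilon>0$ and the two cutoffs differ.

For (a), take $\varepsilon=0$. Among the apartments of the deviating households, pick one whose building has the lowest cutoff. By \eqref{eq:down}, each of its new tenants must pay less than the listed price, so its rent is not covered.

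For (b), envy-freeness within buildings follows from \eqref{eq:down}, and the two approximate guarantees were shown in the proof of Theorem~\ref{thm:main}. Consider a reallocation that leaves nobody worse off, and group the buildings into levels by cutoff. We show, from the lowest level up, that each level keeps its set of tenants and that none of them gains. The lower levels keep their tenants, so each new tenant of the current level comes from this level or a higher one. By \eqref{eq:down} she pays at most the listed price of her new room. She pays strictly less if she gains or if she comes from a higher level. In each apartment the payments and the listed prices both add up to the rent, so neither case occurs. The level is full both before and after, so its set of tenants is unchanged.

Finally, every SEF solution of Example~\ref{ex:main} has a senior in $a$ and a junior in $b$, at prices $(500,500)$. (The opposite placement would need the price of $a$ to be at least $600$ and at most $400$.) If that senior trades places with the junior in the studio, the senior is indifferent and the junior gains.
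\end{proof}

\subsection{Computational Complexity}

We now assume quasi-linear utilities with rational values and rents, and ask for a single SEF solution. In a market of studios, deferred acceptance finds one \citep{GS62}. Two other cases are tractable; the proof is in Appendix~\ref{app:easy}.

\begin{thm}\label{thm:easy}
For quasi-linear utilities, an SEF solution can be computed in polynomial time if (a) there are no priorities, or (b) the market is balanced and the number of buildings is constant.
\end{thm}

Priorities play no role when supply is unlimited. For quasi-linear utilities, part (a) therefore also computes the allocation of Theorem~\ref{thm:core}(a). The general problem is much harder.

\begin{thm}\label{thm:ppad}
For quasi-linear utilities, computing an SEF solution is PPAD-complete. Computing a $\frac15$-SEF solution is PPAD-hard even in balanced markets with a strict common priority order, one apartment per building, at most two rooms per apartment, zero rents, and values in $\{0,1,\dots,10\}$.
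\end{thm}

\begin{proof}[Proof sketch]
The price of a room in a two-room apartment encodes a bit. When the price is high, a senior player leaves that room for a studio. She displaces a more junior player, who moves to another building and shifts the balance of demand there. The junior player cannot displace the senior one, so influence runs in one direction, and this lets us simulate circuits with feedback. For membership, we smooth the correspondence of Lemma~\ref{lem:fixed}, round an approximate fixed point, and recover exact prices by linear programming. The full proofs are in Appendices~\ref{app:hard} and~\ref{app:member}.
\end{proof}

\section{Discussion}

\subsection{Limitations}

When rooms outnumber players, a partly filled apartment does not collect its whole rent. Theorem~\ref{thm:core}(b) shows that one such apartment per building cannot be avoided. The loss is minor when buildings are large, but it can be substantial in a slack market of distinct apartments. In particular, our results do not replace negotiated envy-freeness \citep{PSZ24} for a group that must stay together. As in the single-apartment problem, prices may be negative and players may gain by misreporting. We also assume that players care about their room and its price, and not about who their roommates are.

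\subsection{Extensions}

Two questions remain open for balanced markets without priorities. First, can Theorem~\ref{thm:pareto}(b) be achieved there with exact envy-freeness in expectation, perhaps by letting prices depend on the draw? Our counterexample uses two priority classes. Second, can a lottery as in that theorem be computed in polynomial time for quasi-linear utilities? Theorem~\ref{thm:easy}(a) finds one solution but not a fair lottery, and our hardness proof depends on priorities.

\appendix

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Since rents are equal, we may shift all prices and take the rents to be zero. Call the player with the highest value for a room its \emph{top player}. Let $M_j=\sum_{r\in F_j}\max_iV_i(r)$, and let $z_j\in\mathbb Z^n$ be the vector whose $i$th entry is the number of rooms of $j$ with top player $i$, minus one. The entries of $z_j$ sum to zero.

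Following \citet{PSZ24}, number the apartments so that $M_1>M_2>\cdots$ (ties have probability zero), and note that the top players are uniform, independent, and independent of the sorted values in each room. So $z_1,z_2,\dots$ are i.i.d., and we extend them to an infinite i.i.d.\ sequence. Let $q=\Pr(z_1=0)=n!/n^n$, and define
\[
T=\min\{j:z_j=0\},\qquad\tau=\min\{j:0\in\operatorname{conv}(z_1,\dots,z_j)\}\le T .
\]

\paragraph{Reduction to the event $\tau=T$.} Let $h$ be the maximum of the support of $\mathcal D$. Fix $K\in\mathbb N$ and $\eta>0$. Let $G$ be the event that $M_K>nh-\eta$ and that, in the first $K$ apartments, every value of a non-top player is at most $h-\eta$. The first condition has probability tending to $1$ as $m\to\infty$. Given all the room maxima, each non-top value is distributed as $\mathcal D$ conditioned to lie below the maximum of its room. Hence the second condition fails with probability at most $Kn^2\,\mathcal D((h-\eta,h])$.

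Suppose that $G$ holds and $T\le K$. In an apartment $j<T$, every assignment uses a non-top player, so its total value is at most $nh-\eta<M_T$. In an apartment $j\ge T$, the total value is at most $M_j\le M_T$. Now suppose there is a UEF allocation, with utility vector $u$. Then $\sum_iu_i\le M_T$. Adding the inequalities $V_i(r)-P(r)\le u_i$ over the rooms of apartment $j$ and their top players gives
\[
M_j\le\sum_iu_i+z_j\cdot u\le M_T+z_j\cdot u .
\]
Average these inequalities over $j\le\tau$, with weights that make the $z_j$ cancel. This gives $M_\tau\le M_T$, so $\tau=T$. Letting $m\to\infty$, then $\eta\to0$, and then $K\to\infty$, we obtain
\[
\limsup_m\Pr(E_m)\le\Pr(\tau=T)=\sum_{j\ge1}\Pr(\tau\ge j,\ z_j=0)=q\,\E[\tau].
\]

\paragraph{Bounding $\E[\tau]$.} Let $\theta$ be a unit vector whose entries sum to zero. Then $X=\theta\cdot z_1$ is a sum of $n$ independent, uniformly chosen entries of $\theta$. So $\E X=0$, $\E X^2=1$ and $\E X^4\le\sum_i\theta_i^4+3\le4$. H\"older's inequality gives $\E|X|\ge1/2$, so $\E\max(-X,0)\ge1/4$. By Cauchy--Schwarz, $\Pr(X<0)\ge1/16$.

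We finish with a standard sample compression argument. Suppose $\tau>100n$, and let $\theta\ne0$ be the point of least norm in $\operatorname{conv}(z_1,\dots,z_{100n})$. Then $\theta\cdot z_j>0$ for all $j\le100n$. By Carath\'eodory's theorem in dimension $n-1$, $\theta$ is also the point of least norm in the hull of at most $n$ of these vectors. There are at most $(100e)^n$ choices for their indices. For each choice the remaining vectors, at least $99n$ in number, are independent of the resulting $\theta$. Therefore
\[
\Pr(\tau>100n)\le\big(100e\,(15/16)^{99}\big)^n<1/2 .
\]
Applying this to disjoint blocks of $100n$ vectors gives $\Pr(\tau>100nb)\le2^{-b}$ for every integer $b\ge0$. Thus $\E[\tau]\le200n$. \qed

\section{Proofs of the Computational Results}

Throughout, we replace $k_j$ by $\min(k_j,n+1)$, which does not change the solutions.

\subsection{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

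(a) Maximize $\sum_{i,r}V_i(r)x_{ir}-\sum_jR_j\bar d_j$ subject to $x\ge0$, $\sum_rx_{ir}=1$, $\sum_ix_{ir}=\bar d_{j(r)}$ and $\bar d_j\le k_j$. This linear program is feasible and bounded. Duality gives numbers $u_i$, $Q(r)$ and $\lambda_j\ge0$ with
\[
u_i\ge V_i(r)-Q(r),\qquad\sum_{r\in F_j}Q(r)=R_j+\lambda_j,
\]
where the inequality is tight if $x_{ir}>0$, and $\lambda_j=0$ if $\bar d_j<k_j$. Put $P(r)=Q(r)-\lambda_j/s_j$ for $r\in F_j$, and let $A$ be an integral solution of \eqref{eq:flow} within the support of $x$. A tenant $i$ of building $j$ has utility $u_i+\lambda_j/s_j$, while a room of building $j'$ gives her at most $u_i+\lambda_{j'}/s_{j'}$. She has a claim to $j'$ only if $j'=j$ or $j'$ is not full, and in the latter case $\lambda_{j'}=0$. So $(A,P)$ is SEF.

(b) Break ties in the priorities, which can only add claims. Try all of the at most $n^m$ guesses for the lowest-ranked tenant of each building. Allow a player into a building if she ranks at least as high there as the guessed tenant. Compute an allowed assignment of maximum total value, and use linear programming to look for a price list at which everyone has a best allowed room. Any success is SEF, since a player has claims only to allowed buildings.

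Some guess succeeds. Take an SEF solution $(A^*,P^*)$, which exists by Theorem~\ref{thm:main}, and guess its lowest-ranked tenants. The allowed buildings are then exactly the claimed ones, so $A^*$ gives everyone a best allowed room at $P^*$. All assignments have the same total price. An allowed assignment of maximum value therefore has at least the total utility of $A^*$, and so it also gives everyone a best allowed room at $P^*$. \qed

\subsection{Proof of Theorem~\ref{thm:ppad}: Hardness}\label{app:hard}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, with each node the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ so that every gate is satisfied.
\begin{itemize}
\item A NAND gate has two inputs and one output. If both inputs are $1$, the output is $0$. If some input is $0$, the output is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
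\end{itemize}
This problem is PPAD-complete \citep[Corollary~2.2]{DFHM22}. We first reduce it to finding a $\delta$-SEF solution with $\delta=0.4$, allowing several apartments per building.

\paragraph{Variables and tests.} Every node is a \emph{variable}. Each variable owns one or two \emph{tests} of the form $(u,\theta)$, where $u$ is the variable that the test reads and $\theta\in\{1,2\}$. Tests with different owners are regarded as distinct. The output of a NAND gate with inputs $u,v$ owns the tests $(u,1)$ and $(v,1)$. For a PURIFY gate with input $u$ and outputs $v,w$, we add variables $v'$ and $w'$. The variables $v',w',v,w$ own the single tests $(u,1)$, $(u,2)$, $(v',1)$, $(w',1)$, respectively. Let $\ell_w$ be the number of tests that read the variable $w$.

\paragraph{The market.} Each variable $w$ has a building $B_w$ of $k_w=2\ell_w+2$ apartments with rooms $a_w,b_w$. Each test $e$ has two studios $z_{e,1},z_{e,2}$, each forming its own building. All rents are zero. The players come in four classes, listed in decreasing order of priority, with an arbitrary strict order inside each class. Values not mentioned are zero.
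\begin{enumerate}
\item For each variable $w$ there are $k_w-1$ \emph{anchors} with \emph{home} $B_w$. They value $a_w$ and $b_w$ at $5$.
\item For each test $e=(u,\theta)$ and $h\in\{1,2\}$ there is a \emph{reader} $(e,h)$ with home $B_u$. She values $a_u$ at $8$, $b_u$ at $2$, and $z_{e,h}$ at $8-\theta$.
\item For each variable $w$ and $h\in\{1,2\}$ there is a \emph{setter} $(w,h)$ with home $B_w$. She values $a_w$ and $b_w$ at $5$, and $z_{e,h}$ at $10$ for each test $e$ owned by $w$.
\item \emph{Fillers} value $a_w$ at $8$ and $b_w$ at $2$ for every $w$.
\end{enumerate}
Exactly $(k_w-1)+2\ell_w+2=2k_w-1$ players have home $B_w$. So there are fewer non-fillers than rooms, and we add enough fillers to balance the market.

Fix a $\delta$-SEF solution, and write $p_w=P(a_w)=-P(b_w)$. Call a player \emph{low} at $w$ if she values $a_w$ and $b_w$ equally, and \emph{high} otherwise. A high player values $a_w$ exactly $6$ more than $b_w$. Envy-freeness up to $\delta$ within $B_w$ gives
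\begin{equation}\label{eq:bounds}
\begin{array}{ll}
\text{a low tenant of $a_w$}\ \Rightarrow\ p_w\le0.2,\qquad & \text{a high tenant of $a_w$}\ \Rightarrow\ p_w\le3.2,\\
\text{a low tenant of $b_w$}\ \Rightarrow\ p_w\ge-0.2,\qquad & \text{a high tenant of $b_w$}\ \Rightarrow\ p_w\ge2.8.
\end{array}
\end{equation}
All rooms are occupied, so $-0.2\le p_w\le3.2$ for every $w$.

\begin{lemma}\label{lem:home}
Every non-filler has a claim to her home, and lives either at home or in a studio that she values positively.
\end{lemma}

\begin{proof}
We use induction along the priority order, from the top. If a non-filler has no claim to her home $B_w$, then all of its $2k_w$ tenants outrank her. They are non-fillers, so by induction they all have home $B_w$, which is impossible. Thus she has a claim. Her utilities for $a_w$ and $b_w$ add up to $10$, so her utility is at least $5-\delta$. A room of value zero yields at most $3.2$.
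\end{proof}

Say that a test $(u,\theta)$ \emph{passes} if $p_u>\theta+\delta$, and \emph{fails} if $p_u<\theta-\delta$.

\begin{lemma}\label{lem:gate}
If all tests owned by $w$ pass, then $p_w\le0.2$. If one of them fails, then $p_w\ge2.8$.
\end{lemma}

\begin{proof}
Let $e=(u,\theta)$ be owned by $w$. By Lemma~\ref{lem:home}, the tenant of $z_{e,h}$ is reader $(e,h)$, setter $(w,h)$ or a filler. So the reader has a claim to this studio. If $e$ passes, her utilities at home are $8-p_u$ and $2+p_u\le5.2$. Both are less than $8-\theta-\delta$, so she lives in $z_{e,h}$. If $e$ fails, then $a_u$ offers her more than $8-\theta+\delta$, so she does not live in $z_{e,h}$.

Suppose that all tests of $w$ pass. Readers then occupy every studio that the two setters of $w$ value, so both setters live at home. Together with the anchors, $B_w$ has $k_w+1$ low tenants. One of them occupies a copy of $a_w$, and \eqref{eq:bounds} gives $p_w\le0.2$.

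Suppose instead that $e$ fails. For each $h$, the tenant of $z_{e,h}$ is setter $(w,h)$ or a filler, so that setter has a claim to it. Her utility is then at least $9.6$, whereas at home it would be at most $8.2$. So neither setter lives in $B_w$. By Lemma~\ref{lem:home}, the only low tenants of $B_w$ are its $k_w-1$ anchors. Some copy of $b_w$ therefore has a high tenant, and \eqref{eq:bounds} gives $p_w\ge2.8$.
\end{proof}

\paragraph{Decoding.} Label $w$ by $0$ if $p_w\le0.2$, by $1$ if $p_w\ge2.8$, and by $\bot$ otherwise. A test that reads a $0$ fails, and a test that reads a $1$ passes. By Lemma~\ref{lem:gate}, every NAND gate is satisfied. In a PURIFY gate, an input in $\{0,1\}$ is negated twice on the way to each output. For an arbitrary input $u$ we have $p_u>1.4$ or $p_u<1.6$, so $(u,1)$ passes or $(u,2)$ fails. Then $v'$ or $w'$ has a label in $\{0,1\}$, and hence so does $v$ or $w$. The labels solve the instance.

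\paragraph{One apartment per building.} Now make each apartment of $B_w$ a separate building, with its own prices and unchanged values. Take a $0.2$-SEF solution of this market. Among the apartments that came from $B_w$, call the one that houses the lowest-ranked tenant the \emph{reference} apartment. Both tenants of any other one have a claim to it. Each of them therefore pays at most $0.2$ more than the price of the same room in the reference apartment.

Merge the apartments again and use the reference prices. No player loses more than $0.2$. A player with a claim to the merged building $B_w$ either lives in the reference apartment or outranks its lowest-ranked tenant, so she had a claim to it before the merger. The merged solution is thus $0.4$-SEF, which completes the reduction. \qed

\subsection{Proof of Theorem~\ref{thm:ppad}: Membership}\label{app:member}

We use the following result of \citet[Proposition~2.2]{EY10}. Let $f$ map a rational polytope to itself, be computable in polynomial time, and have a Lipschitz constant of polynomial bit length. Then finding a point $\xi$ with $\|f(\xi)-\xi\|_\infty\le\eta$, for a given rational $\eta>0$, is in PPAD.

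\paragraph{An approximate solution suffices.} For a fixed compact assignment $A$, the least $\varepsilon\ge0$ for which some price list makes $(A,P)$ an $\varepsilon$-SEF solution is the value of a linear program. Its bit length is bounded by a polynomial in the size of the market, uniformly in $A$. Choose $\delta\in(0,1]$ of polynomial bit length that is smaller than every positive such value. From any $\delta$-SEF solution, linear programming then yields an exact one with the same assignment.

\paragraph{The map.} Let $L=2+2\max_{i,r,r'}|V_i(r)-V_i(r')|$. A point of the domain consists of $c\in[0,n+1]^m$ and a probability vector $(\sigma_r)_{r\in F_j}$ for each $j$. It defines the price list $P(r)=R_j/s_j+L(1-s_j\sigma_r)$ for $r\in F_j$. For $r\in F_S$, let $y_{iS}(r)$ be proportional to
\[
\max\Big\{0,\ \delta+U_i(r,P)-\max_{r'\in F_S}U_i(r',P)\Big\}.
\]
These weights sum to at least $\delta$, and they are positive only on rooms within $\delta$ of the best. Define $x$ and $d$ by \eqref{eq:demand}. If $\sigma_r\le1/(2s_j)$, then $P(r)\ge R_j/s_j+L/2$. Every player then prefers the cheapest room of $F_j$ to $r$ by at least $1$, so $d_r=0$.

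Let $\bar d_j$ be the mean of $d_r$ over $F_j$. For $r\in F_j$ let $g_r=\max(0,\bar d_j-d_r)$, and let $G_j=\sum_{r\in F_j}g_r$. The map is
\[
\sigma_r\mapsto\frac{\sigma_r+g_r}{1+G_{j(r)}},\qquad
c_j\mapsto\operatorname{median}\big(0,\ c_j+\bar d_j-k_j,\ n+1\big).
\]
For each player at most $m+1$ sets $S$ have $w_{iS}(c)>0$, and they can be found by sorting. So the map is computable in polynomial time, and its Lipschitz constant has polynomial bit length. Take a point that it moves by at most $\eta=1/(10(n+|F|)^2)$.

\paragraph{The market nearly clears.} Suppose $G_j>0$, and let $r$ be the most demanded room of $F_j$. Then $g_r=0$ and $\sigma_r>1/(2s_j)$. Its coordinate moves by $\sigma_rG_j/(1+G_j)\le\eta$, so $G_j\le4s_j\eta$. The deviations above and below the mean have the same total $G_j$, and hence
\[
|d_r-\bar d_j|\le4s_j\eta\qquad\text{for all }r\in F_j .
\]
Next, $\bar d_j\le k_j+\eta$. Otherwise $c_j\ge n+1-\eta$, so nobody is admitted and $\bar d_j=0$. Call $j$ \emph{rationed} if $c_j>\eta$. A rationed building has $\bar d_j\ge k_j-\eta$, since otherwise $c_j$ would move by more than $\eta$.

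\paragraph{Rounding.} Let $\hat x$ be the part of $x$ contributed by lottery numbers $t>\eta$. This discards a total mass of at most $n\eta$. If some building is not rationed, it admits everyone for $t>\eta$, so each row of $\hat x$ sums to $1-\eta$. If all buildings are rationed, then $\hat x$ has total mass at least $\sum_js_j(k_j-\eta)-n\eta\ge n-(|F|+n)\eta$, and each row sums to at most one.

Consider nonnegative matrices within the support of $\hat x$, subject to the following constraints. Rows sum to one. The columns of a rationed building $j$ sum to $k_j$. The columns of any other building $j$ have sums between $\min(\lfloor\bar d_j\rfloor,k_j)$ and $\min(\lceil\bar d_j\rceil,k_j)$. By the estimates above, $\hat x$ violates these constraints by a total of at most $(5|F|^2+|F|+2n)\eta<1$. The bounds are integers and the system is totally unimodular, so the least possible total violation is an integer, and hence zero. A flow computation gives an integral solution $A$.

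The assignment $A$ is compact, and every rationed building is full. Each player $i$ has a number $t_i>\eta$ such that $A(i)$ belongs to $F_{S_i(t_i,c)}$ and is within $\delta$ of her best room there. A building that is not full has $c_j\le\eta<t_i$, so it lies in $S_i(t_i,c)$. Her other claims lie in $S_i(t_i,c)$ exactly as in the proof of Theorem~\ref{thm:main}. Thus $(A,P)$ is $\delta$-SEF. \qed

\end{document}
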